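# Convergence of regularized particle filters for all non-explosive stochastic reaction networks, with sharp dependence on the number of observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating hidden species together with unknown rate constants is a basic task in single-cell biology. The regularized particle filter (RPF) does this by adding artificial noise to the parameter particles. Fang, Gupta and Khammash proved that it converges at each fixed time if, among other conditions, all population-increasing reactions have linearly growing propensities. Their theorem gives no rate and does not say how many particles a long experiment needs. First, we remove the growth conditions and allow any vanishing noise intensity, joint limits with the model reduction, and continuous-time observations. Then, for exact simulation and tau-leaping, we prove a finite-particle error bound that is polynomial in the number of observations and needs neither mixing nor identifiability. Finally, we show that the bound is sharp. With $d$ unknown parameters, $i$ observations, $M$ particles and noise intensity $\sigma$, the worst-case mean square error over networks of a fixed size is of order exactly $\min\{1,\ i^{1+d/2}/M+\sigma^2i^2\}$.

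## 1. Introduction

Time-lapse microscopy records a few fluorescent reporters in a living cell, often at hundreds of time points. The other species and the rate constants have to be inferred from these records. The underlying dynamics form a stochastic reaction network (SRN), whose posterior is usually computed by a particle filter. Since resampling depletes the parameter values carried by the particles, the regularized particle filter (RPF) perturbs them at every step [15]. The resulting bias has long been regarded as hard to quantify [12].

For SRNs, the reference result is due to Fang, Gupta and Khammash [8, Theorem 3.8], following their work on filters without artificial noise [9]. They consider RPFs built on exact simulation, on tau-leaping, and on a piecewise deterministic Markov process (PDMP), and prove mean square convergence at a fixed observation time. They assume smooth, polynomially bounded propensities, linear growth for the population-increasing reactions, finite initial moments, a bounded observation function, and noise of order $M^{-1/2}$. The model-reduction limit is taken before the particle limit, and the continuous-time observation case is left as a conjecture.

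The general theory says little about long records in this setting. Chopin [3] found polynomial growth of the asymptotic variance in regular fixed-parameter models, without artificial noise and after letting $M\to\infty$. The long-time bounds of Le Gland and Oudjane [14] and of Del Moral and Gerber [7] rest on mixing or minorization conditions, which a static parameter violates. Crisan and Míguez obtained rates for a nested filter with artificial noise [5], and time-uniform rates under mixing and a stability assumption on the parameter posterior [4]. Chen, Gerber, Andrieu and Douc [2] treat noise that decays in time. Their particle bounds contain a constant whose growth in time they state to be unknown.

This paper improves [8, Theorem 3.8] in three ways, without changing the algorithm.

1. Convergence holds for every non-explosive network whose propensities are continuous in the parameter. All limits may be taken jointly, and the conjectured extension to continuous-time observations is true (Theorem 3.1).
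2. For exact simulation and tau-leaping, the error obeys a non-asymptotic bound that is polynomial in time. For discrete observations, the bound does not depend on the observation function (Theorem 3.4).
3. Both the sampling term and the artificial-noise term of this bound are attained in the worst case (Theorem 3.6).

The proofs use several known ideas. The martingale decomposition of the unnormalized filter is classical [6]; see also [16]. The second moments that control it are familiar from importance sampling [1], where González, Elvira and Míguez [10] average them over the observations. We also use Shtarkov's likelihood envelope [17] and a coupling estimate for log-concave measures [13].

Section 2 sets up the problem, Section 3 states the results, Section 4 applies them to two networks, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminary

### 2.1. Notations

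We write $\nu(f)=\int f\,d\nu$ and $y_{k:i}=(y_k,\dots,y_i)$. The symbol $\|\cdot\|$ denotes a Euclidean or Hilbert norm, and $|D|$ is the cardinality of $D$. We set $0/0=0$ and $u/0=\infty$ for $u>0$. The positive constants $c,C$ may change from line to line.

### 2.2. Stochastic reaction networks

A network with $n$ species and $r$ reactions evolves according to
$$X(t)=X(0)+\sum_{j=1}^r\zeta_jR_j\Big(\int_0^ta_j(\mathcal K,X(u))\,du\Big),\tag{2.1}$$
where the $R_j$ are independent unit-rate Poisson processes. The parameter $\mathcal K$ lies in a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, and $(\mathcal K,X(0))$ has a known prior.

In the multiscale notation of [8], $X=X^{N,\gamma_1}$, $a_j=N^{\gamma_1+\rho_j}\lambda^N_j$, and $\zeta_j$ is the rescaled jump. The scaling factor $N$ is fixed except when we discuss the PDMP. Thus $X$ moves in the nonnegative part of a lattice. We put $a_j=0$ at lattice points with a negative coordinate, so that tau-leaping is always defined. The following is assumed throughout.

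**Assumption 2.1.** Each $a_j(\cdot,x)$ is continuous on $\Theta$, and (2.1) is non-explosive for every fixed parameter and initial state.

### 2.3. Filtering problems for SRNs

Fix times $0=t_0<t_1<\cdots$, let $\Delta t_k=t_k-t_{k-1}$, and let $h$ be an $\mathbb R^m$-valued function of the state. We consider two observation schemes, each with noise independent of the system.

- *Discrete time:* $Y_k=h(X(t_k))+W_k$, with independent standard Gaussian vectors $W_k$.
- *Continuous time:* $dY=h(X)\,dt+dW$ for a Brownian motion $W$, and $Y_k$ is the increment path of $Y$ on $[t_{k-1},t_k]$.

For a path $x$, let $h_k(x)$ be $h(x(t_k))\in\mathbb R^m$ in the first case and $h(x(\cdot))\in L^2([t_{k-1},t_k];\mathbb R^m)$ in the second. Write $dy_k$ for the law of pure noise. Given $X=x$, the observation $Y_k$ has the density
$$g_k(x,y_k)=\exp\big(\langle h_k(x),y_k\rangle-\tfrac12\|h_k(x)\|^2\big)$$
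with respect to $dy_k$. In continuous time, the bracket is a jointly measurable version of the Wiener integral. A Gaussian computation gives
$$\int\frac{g_k(x,y_k)^2}{g_k(x',y_k)}\,dy_k=\exp\big(\|h_k(x)-h_k(x')\|^2\big).\tag{2.2}$$

The exact filter is $\pi_i(\phi)=\mathbb E[\phi(\mathcal K,X(t_i))\mid Y_{1:i}]$. Bounded test functions $\phi$ are normalized to take values in $[0,1]$.

### 2.4. Model reduction for SRNs

*Tau-leaping* freezes the propensities in (2.1) between consecutive points of a deterministic grid. The grid contains all $t_k$ and has mesh $|\tau|$. For exact simulation we set $|\tau|=0$.

The *PDMP* replaces the fast reactions by a flow [11]:
$$X^\infty(t)=X^\infty(0)+\sum_{j\text{ fast}}\zeta'_j\int_0^t\lambda'_j(\mathcal K,X^\infty(u))\,du+\sum_{j\text{ slow}}\zeta'_jR_j\Big(\int_0^t\lambda'_j(\mathcal K,X^\infty(u))\,du\Big).$$
In this context we write $X^N$ for the solution of (2.1).

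**Assumption 2.2** (for the PDMP only).

- Each $\lambda'_j$ is continuous on $\Theta\times\mathbb R^n_{\ge0}$, and each $\lambda'_j(\kappa,\cdot)$ is locally Lipschitz.
- The PDMP has a non-explosive solution in $\mathbb R^n_{\ge0}$ for every parameter and initial state.
- As $N\to\infty$, $X^N(0)\to X^\infty(0)$ almost surely, and $(\mathcal K,X^N)\Rightarrow(\mathcal K,X^\infty)$ in the Skorokhod topology.

## 3. Regularized particle filter (RPF) for SRNs

### 3.1. Construction of the RPF

Let $\eta_\sigma(\cdot\mid\kappa)$ be the law $\mathcal N(\kappa,\sigma^2I)$ conditioned on $\Theta$, and let $\eta_0(\cdot\mid\kappa)=\delta_\kappa$. After an affine change of the parameter that makes its prior covariance the identity, the kernel of [8] is the case $\sigma^2=C_\eta^2/M$.

**Algorithm.** Draw $M$ independent parameter–state pairs from the prior. For $k=1,2,\dots$, perform the following steps.

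1. *Sampling.* Independently move each particle from $t_{k-1}$ to $t_k$ with its current parameter, using exact simulation, tau-leaping or the PDMP.
2. *Output.* Give the particles normalized weights proportional to $g_k(\cdot,Y_k)$. Let $\bar\pi_{M,k}(\phi)$ be the weighted average of $\phi$.
3. *Resampling.* Apply residual resampling, as in [8], or multinomial resampling.
4. *Artificial evolution.* Independently move each parameter by $\eta_\sigma$.

The PDMP filter may start from the law of $(\mathcal K,X^N(0))$ or of $(\mathcal K,X^\infty(0))$. As in [8], the error is averaged over both the observations and the algorithm:
$$e_i(\phi)=\mathbb E\big|\bar\pi_{M,i}(\phi)-\pi_i(\phi)\big|^2 .$$

### 3.2. Convergence of RPFs

We begin with a fixed number of observations. In each limit below, the variables may converge at unrelated speeds.

**Theorem 3.1.** *Fix $i$ and either observation scheme, and let $\phi$ be continuous in $\kappa$.*

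*(a) With exact simulation and arbitrary $h$, $e_i(\phi)\to0$ as $(M,\sigma)\to(\infty,0)$.*

*(b) With tau-leaping and arbitrary $h$, $e_i(\phi)\to0$ as $(M,\sigma,|\tau|)\to(\infty,0,0)$.*

*(c) With the PDMP, suppose that Assumption 2.2 holds and that $h$ and $\phi$ are continuous. Then $e_i(\phi)\to0$ as $(M,\sigma,N)\to(\infty,0,\infty)$.*

*(d) With exact simulation, suppose that $h$ is bounded and that*
$$\sum_j|a_j(\kappa,x)-a_j(\kappa',x)|+|\phi(\kappa,x)-\phi(\kappa',x)|\le\Psi(x)\|\kappa-\kappa'\|,$$
*where $\sup_{t\le t_i}\mathbb E\Psi(X(t))^2<\infty$. Then $e_i(\phi)\le C(M^{-1}+\sigma^2)$, with $C$ independent of $M$ and $\sigma$.*

*Proof.* See Appendix A. ∎

**Remark 3.2.** Parts (a)–(c) cover the three cases of [8, Theorem 3.8]. The growth conditions there imply Assumption 2.1 and the hypothesis of (d), through the moment bounds of [8, Appendix A]. The PDMP hypotheses there, with the derivatives understood to be continuous, imply Assumption 2.2 by [8, Proposition 2.4]. The nonnegativity and consistency assumptions on tau-leaping are no longer needed.

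To follow the error in time, we need a modulus of continuity, but only on a finite set $D$ of states.

**Assumption 3.3.** For some $L\ge0$ and $s\in\{1,2\}$, the corresponding inequality below holds for all $x\in D$ and $\kappa,\kappa'\in\Theta$:
$$s=1:\qquad r\max_j|a_j(\kappa,x)-a_j(\kappa',x)|\le L\|\kappa-\kappa'\|,$$
$$s=2:\qquad \sum_j\frac{(a_j(\kappa,x)-a_j(\kappa',x))^2}{a_j(\kappa',x)}\le L\|\kappa-\kappa'\|^2 .$$

Under the hypotheses of [8], the case $s=1$ holds for every finite $D$. The case $s=2$ holds for mass-action kinetics with rate constants bounded away from zero, as in all the numerical examples of [8].

Define
$$\varepsilon_D=\mathbb P\big(X(t)\notin D\text{ for some }t\le t_i\big),\qquad \bar a_D=\max_{\Theta\times D}\sum_ja_j,\qquad \varpi_D=\sup_{x,x'\in D}\|h(x)-h(x')\|.$$
Let $\Gamma_D=1$ for discrete-time observations and $\Gamma_D=\exp(\varpi_D^2\max_{k\le i}\Delta t_k)$ for continuous-time observations.

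**Theorem 3.4.** *Use exact simulation or tau-leaping. Let Assumption 3.3 hold on a finite set $D$, and let $\phi(\cdot,x)$ be $L_\phi$-Lipschitz for $x\in D$. Then, for all $i,M\ge1$ and $\sigma\ge0$,*
$$e_i(\phi)\le C\Big[\frac{\Gamma_D|D|\,i\,(1+Lt_i)^{d/s}}{M}+Lt_i(i\sigma^2)^{s/2}+L_\phi^2\,i\sigma^2+\bar a_D^2t_i|\tau|+\varepsilon_D\Big],\tag{3.1}$$
*where $C$ depends only on $d$ and the diameter of $\Theta$.*

**Corollary 3.5.** *Suppose that the $\Delta t_k$ are bounded, that $\sigma^2=O(1/M)$, and that $\sup_{t\ge0}\mathbb E\|X(t)\|^p<\infty$ for every $p$. Suppose that, on the ball $D$ of radius $R$, Assumption 3.3 holds with $s=2$, and that $\bar a_D$, $L$ and $L_\phi$ grow at most polynomially in $R$. For continuous-time observations, let $h$ be bounded. Then, for every $\epsilon>0$ and all $i,M$,*
$$e_i(\phi)\le C_\epsilon M^{\epsilon}\Big(\frac{i^{\max\{2,\,1+d/2\}}}{M}+i|\tau|\Big).$$

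Both statements are proved in Appendix A.

### 3.3. Choice of the particle number and the noise intensity

The powers of $i$ in (3.1) cannot be lowered when $s=2$. Let $\mathcal C_d$ be the class of filtering problems with the following properties.

- The parameter set is $\Theta=[0,1]^d$, and the prior is arbitrary.
- Observations are discrete, $t_k=k$, and $h$ is bounded and Lipschitz.
- The network never leaves a set $D$ of at most $2^{d+2}$ states, on which Assumption 3.3 holds with $s=2$ and $L=1$.
- The test function depends on the state only.

Let $\mathcal E(i,M,\sigma)$ be the supremum over $\mathcal C_d$ of $\max_{k\le i}e_k(\phi)$, for the RPF with exact simulation.

**Theorem 3.6.** *There are $c,C>0$, depending only on $d$, such that for all $i\ge2$, $M\ge1$ and $\sigma\ge0$,*
$$c\min\Big\{1,\frac{i^{1+d/2}}M+\sigma^2i^2\Big\}\le\mathcal E(i,M,\sigma)\le C\min\Big\{1,\frac{i^{1+d/2}}M+\sigma^2i^2\Big\}.$$

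*Proof.* See Appendix B. ∎

**Remark 3.7.** The lower bound uses a single parameter prior, with full support and covariance $\frac5{48}I$. It therefore applies to the noise rule of [8]. Under that rule, the worst-case error tends to zero if and only if
$$M/i^{\max\{2,\,1+d/2\}}\to\infty .$$
Moreover, no choice of $\sigma$ gives a better worst-case order than $\sigma=0$. Any gain in order from artificial noise must come from further structure of the particular network.

## 4. Examples

### 4.1. Gene transcription model

The model of [8, Section 4.2] has one two-state gene, an RNA species, and $d=4$ unknown mass-action constants in a box bounded away from zero. RNA is produced at a bounded rate and degrades linearly. Hence the generator maps $V=(1+x_{\mathrm{RNA}})^p$ to at most $C_p-c_pV$, and all moments are bounded in time. For exact simulation, Corollary 3.5 gives $e_i(\phi)\le C_\epsilon i^3/M^{1-\epsilon}$.

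### 4.2. Schlögl model

Consider $\emptyset\rightleftharpoons S$ and $2S\rightleftharpoons3S$, with the four mass-action constants in a compact box in $(0,\infty)^4$. The reaction $2S\to3S$ has a quadratic propensity, so [8] does not cover this network. The cubic death rate gives the same drift inequality as above, and in particular non-explosion. Thus Theorem 3.1(a) and (b) apply to every initial law. If the initial moments are finite, the bound $C_\epsilon i^3/M^{1-\epsilon}$ holds as well.

## 5. Conclusion

Non-explosion and continuity in the parameter suffice for convergence of the RPF built on exact simulation or tau-leaping. For stable mass-action networks with rate constants bounded away from zero, polynomially many particles in the number of observations are enough. We have identified the exact worst-case order, including the effect of the artificial noise.

Two limitations remain. For the PDMP filter we prove joint convergence but no polynomial bound, and the quantities in (3.1) depend on $N$. Also, the networks attaining the lower bound depend on the horizon, so a fixed ergodic and identifiable network may need far fewer particles.

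## Appendix A. The proofs of Theorems 3.1 and 3.4

The RPF is an ordinary particle filter for a model in which the parameter really moves. We bound its sampling error when the data come from that model, and then compare that model with the true one. Both steps treat the whole time interval at once, which avoids losing a constant factor at every observation.

Fix $i$. A *history* is $\omega=(\theta_{1:i},x)$, where $\theta_k\in\Theta$ and $x$ is a path on $[0,t_i]$. Let $\omega_k=(\theta_{1:k},x|_{[0,t_k]})$. We define two laws. Under both, $(\theta_1,x(0))$ has the prior law and $\theta_{k+1}\sim\eta_\sigma(\cdot\mid\theta_k)$. Given these variables:

- under $P$, the path follows (2.1) with the constant parameter $\mathcal K=\theta_1$;
- under $Q$, it follows the algorithm's dynamical model with parameter $\theta_k$ on $(t_{k-1},t_k]$.

We extend both laws by observations with conditional density $G(\omega,y)=\prod_{k\le i}g_k(x,y_k)$, and by the independent random numbers of the algorithm. Thus $P$ describes the actual experiment. Let $p(y)$ and $q(y)$ be the densities of the observations under $P$ and $Q$.

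For a measurable function $f(\omega,y)\in[0,1]$, let $\pi^P(f)$ and $\pi^Q(f)$ be its conditional expectations given the observations. Let every particle store its ancestral history, and let $\pi^M(f)$ be the weighted particle average at step $i$. For $f=\phi(\theta_i,x(t_i))$ we have
$$\bar\pi_{M,i}(\phi)-\pi_i(\phi)=\underbrace{\pi^M(f)-\pi^Q(f)}_{\text{sampling}}+\underbrace{\pi^Q(f)-\pi^P(f)}_{\text{change of dynamics}}+\underbrace{\pi^P(f)-\pi_i(\phi)}_{\text{parameter displacement}}.$$

For probability measures $\mu,\mu'$, put $\mathcal H(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le\|\mu-\mu'\|_1$. Since $u\le2v+2(\sqrt u-\sqrt v)^2$ for $u,v\ge0$,
$$\mu(F)\le2\mu'(F)+2\mathcal H(\mu,\mu')\qquad\text{for }0\le F\le1.\tag{A.1}$$
Adding the observations and the random numbers does not change $\mathcal H(P,Q)$.

### A.1. The error caused by sampling and resampling

In this subsection, $D$ is any measurable set of states, and any of the three dynamical models may be used. Let $A_k$ be the indicator that $x$ stays in $D$ on $[0,t_k]$. Define
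$$\beta_k(\omega_k,y_{k:i})=E_Q\Big[A_i\prod_{l=k}^ig_l(x,y_l)\,\Big|\,\omega_k\Big],\qquad S_D=\sum_{k=1}^i\sup_\nu\int\frac{\nu(\beta_k^2)}{\nu(\beta_k)}\,dy_{k:i}.$$
The supremum is over probability laws $\nu$ of $\omega_k$.

**Proposition A.1.** *For every measurable $f(\omega,y)\in[0,1]$,*
$$E_Q\big|\pi^M(f)-\pi^Q(f)\big|^2\le14S_D/M+11\,Q(A_i=0).$$

*Proof.* We may assume $S_D<\infty$. Write $\tilde\varepsilon=Q(A_i=0)$.

*Step 1: a martingale.* Fix $y$. Let
$$\gamma_k(\psi)=E_Q\big[\psi(\omega_k)\,g_1(x,y_1)\cdots g_k(x,y_k)\big],\qquad q_k=\gamma_k(1),\qquad q_0=1.$$
Let $\nu_k$ be the $Q$-law of $\omega_k$ given $y_{1:k-1}$. Let $m_k$ be the unweighted empirical measure after sampling step $k$, and put $Z_k=\prod_{l\le k}m_l(g_l)$, with $Z_0=1$. Finally, let $\bar m_k$ be the weighted empirical measure of step $k-1$ propagated by the $Q$-transition, with $\bar m_1=\nu_1$.

Given the particles up to sampling step $k-1$, those of step $k$ are independent, and the average of their laws is $\bar m_k$. This includes residual resampling, where some ancestors are deterministic and the others are independent draws. Therefore $m_k(\psi)$ has conditional mean $\bar m_k(\psi)$ and conditional variance at most $\bar m_k(\psi^2)/M$. By induction,
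$$E[Z_{k-1}\bar m_k(\psi)\mid y]=q_{k-1}\nu_k(\psi),\qquad E[Z_i\pi^M(\psi)\mid y]=\gamma_i(\psi).\tag{A.2}$$

For $|\psi(\omega,y)|\le1$, define $\beta_k^\psi$ as $\beta_k$ with $\psi A_i$ in place of $A_i$, so that $|\beta^\psi_k|\le\beta_k$. Set
$$\mathcal M_0^\psi=0,\qquad \mathcal M^\psi_k=\frac{Z_{k-1}m_k(\beta_k^\psi)-\gamma_i(\psi A_i)}{q_i}.$$
Since $\beta^\psi_{k-1}=g_{k-1}E_Q[\beta_k^\psi\mid\omega_{k-1}]$, the increments equal $Z_{k-1}(m_k-\bar m_k)(\beta^\psi_k)/q_i$. Thus $\mathcal M^\psi$ is a martingale for fixed $y$, with terminal value
$$\mathcal M_i^\psi=\big(Z_i\pi^M(\psi A_i)-\gamma_i(\psi A_i)\big)/q_i.$$

*Step 2: stopping.* Let $U_k=Z_k/q_k$ and $T=i\wedge\min\{k:U_k>2\}$. On $\{T\ge k\}$ we have $Z_{k-1}^2\le2q_{k-1}Z_{k-1}$. By (A.2) and the inequality $q_i\ge q_{k-1}\nu_k(\beta_k)$,
$$E[(\mathcal M_T^\psi)^2\mid y]\le\frac2M\sum_{k=1}^i\frac{q_{k-1}^2\nu_k(\beta_k^2)}{q_i^2}\le\frac{2}{Mq_i}\sum_{k=1}^iq_{k-1}\frac{\nu_k(\beta_k^2)}{\nu_k(\beta_k)}.$$
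Multiply by $q_i$ and integrate the $k$th term, first over $y_{k:i}$ and then over $y_{1:k-1}$. This gives
$$E_Q(\mathcal M^\psi_T)^2\le2S_D/M.\tag{A.3}$$

*Step 3: early stopping is rare.* Let $O=\{T<i\}$. The measure $m_l$ does not depend on $y_{l:i}$, so $\int Z_l\,dy_l=Z_{l-1}$. The event $\{T=k\}$ does not depend on $y_{k+1:i}$. Integrating out these variables shows that $E_Q[U_i1_O]=E_Q[U_T1_O]$.

Next, write
$$U_i-1=\mathcal M_i^1+V^M-V,\qquad V^M=U_i\pi^M(1-A_i),\quad V=\pi^Q(1-A_i).$$
Both $V^M$ and $V$ are nonnegative, and by (A.2) both have $Q$-mean $\tilde\varepsilon$. Optional stopping for fixed $y$, followed by (A.3), yields
$$Q(O)\le E_Q[(U_i-1)1_O]\le E_Q[\mathcal M_T^11_O]+\tilde\varepsilon\le\sqrt{2Q(O)S_D/M}+\tilde\varepsilon .$$
The square root is at most $Q(O)/2+S_D/M$. Hence $Q(O)\le2S_D/M+2\tilde\varepsilon$.

*Step 4: normalization.* Take $\psi=f-\pi^Q(f)$, so that $\gamma_i(\psi)=0$. Then
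$$U_i|\pi^M(\psi)|\le|\mathcal M_i^\psi|+V^M+V,\qquad(1-U_i)_+\le|\mathcal M^1_i|+V.$$
Since $|\pi^M(\psi)|\le1$, it follows that
$$|\pi^M(\psi)|\le|\mathcal M_i^\psi|+|\mathcal M_i^1|+\min\{1,V^M+2V\}.$$
Outside $O$ we have $T=i$, so $E_Q[\pi^M(\psi)^21_{O^c}]\le12S_D/M+9\tilde\varepsilon$. Adding $Q(O)$ proves the claim. ∎

### A.2. Two properties of the artificial evolution

Both properties come from the convexity of $\Theta$. The one-step estimate behind (ii) is a form of the $L^\infty$ transport bound in [13]; we include a proof.

**Lemma A.2.** *(i) $E[\|\theta_k-\theta_1\|^2\mid\theta_1]\le2d(k-1)\sigma^2$.*

*(ii) Two $\eta_\sigma$-chains that start within distance $\delta$ can be coupled so that they always remain within distance $\delta$.*

*Proof.* The case $\sigma=0$ is trivial, so let $\sigma>0$.

(i) Fix $\kappa,z_0\in\Theta$, and put $\varphi(z)=\exp(-\|z-\kappa\|^2/2\sigma^2)$. For $0<u\le1$, the set $z_0+u(\Theta-z_0)$ lies in $\Theta$. Hence $u^d\int_\Theta\varphi(z_0+u(z-z_0))\,dz$ is largest at $u=1$, and its derivative there is nonnegative. For $z\sim\eta_\sigma(\cdot\mid\kappa)$, this says that $E\langle z-\kappa,z-z_0\rangle\le d\sigma^2$. Consequently,
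$$E\|z-z_0\|^2-\|\kappa-z_0\|^2=2E\langle z-\kappa,z-z_0\rangle-E\|z-\kappa\|^2\le2d\sigma^2 .$$
Iterate with $z_0=\theta_1$.

(ii) Let $\|\kappa-\kappa'\|\le\delta$ and $\lambda>0$, and put $\Phi_\kappa(z)=\frac12\|z-\kappa\|^2+\lambda\operatorname{dist}(z,\Theta)^2$. The diffusion $dz_t=-\nabla\Phi_\kappa(z_t)\,dt+\sqrt2\,\sigma\,dW_t$ has invariant density proportional to $e^{-\Phi_\kappa/\sigma^2}$. Start the diffusions for $\kappa$ and $\kappa'$ from their invariant laws, and drive them by the same $W$. Since $\operatorname{dist}(\cdot,\Theta)^2$ is convex,
$$\frac d{dt}\|z_t-z'_t\|^2\le-2\|z_t-z_t'\|^2+2\delta\|z_t-z'_t\|\le\delta^2-\|z_t-z'_t\|^2 .$$
Any weak limit point of the joint law as $t\to\infty$ is therefore a coupling of the invariant laws supported on $\{\|z-z'\|\le\delta\}$. A further limit point as $\lambda\to\infty$ is such a coupling of $\eta_\sigma(\cdot\mid\kappa)$ and $\eta_\sigma(\cdot\mid\kappa')$.

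For a continuous nonnegative cost on Polish spaces, an optimal coupling can be chosen as a measurable function of its marginals [18, Corollary 5.22]. Applying this to the cost $(\|z-z'\|-\delta)_+$ lets us iterate the coupling. ∎

### A.3. Likelihoods of reaction paths

A path with a given starting point is determined by its firing times $u_1<u_2<\cdots$ and reaction labels $j_1,j_2,\dots$. For bounded predictable intensities $\alpha=(\alpha_j)$ on a finite interval, this record has the probability density
$$\mathcal L[\alpha]=\prod_l\alpha_{j_l}(u_l)\exp\Big(-\int\sum_j\alpha_j\,du\Big)$$
with respect to counting measure on the labels and Lebesgue measure on the times. The formula gives
$$\sqrt{\mathcal L[\alpha]\mathcal L[\alpha']}=\mathcal L[\sqrt{\alpha\alpha'}]\exp\Big(-\frac12\int\sum_j\big(\sqrt{\alpha_j}-\sqrt{\alpha'_j}\big)^2du\Big).\tag{A.4}$$
If $\sum_j(\alpha_j-\alpha_j')^2/\alpha_j'$ is bounded, it also gives
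$$\frac{\mathcal L[\alpha]^2}{\mathcal L[\alpha']}=\mathcal L[\alpha^2/\alpha']\exp\Big(\int\sum_j\frac{(\alpha_j-\alpha'_j)^2}{\alpha'_j}du\Big).\tag{A.5}$$

We apply these identities to the intensities of exact simulation or tau-leaping, *stopped* (set to zero) once the path has left a finite set $D$. Stopped intensities are bounded, and stopping does not change the density of records that stay in $D$.

**Lemma A.3.** *(i) For every $D$ and each of the three models, $S_D\le i\exp(\varpi_D^2\max\{i,t_i\})$.*

*(ii) Under Assumption 3.3, exact simulation and tau-leaping satisfy $S_D\le C\,\Gamma_D|D|\,i\,(1+Lt_i)^{d/s}$, where $C$ depends only on $d$ and the diameter of $\Theta$.*

*Proof.* For a probability measure $\nu$ and a function $F\ge0$, Jensen's inequality gives
$$\frac{\nu(F^2)}{\nu(F)}\le\iint\frac{F(\omega)^2}{F(\omega')}\,\nu(d\omega)\,\nu(d\omega').\tag{A.6}$$
The left side does not change when $\nu$ is multiplied by a positive constant.

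(i) Continue $\omega_k\sim\nu$ under $Q$, and let $\nu'$ be the resulting law restricted to $\{A_i=1\}$. With $F=g_k\cdots g_i$, we have $\nu(\beta_k)=\nu'(F)$ and $\nu(\beta_k^2)\le\nu'(F^2)$. If $\nu'\neq0$, apply (A.6) to its normalization and then use (2.2).

(ii) Write $\beta_k=A_kg_kF_{\theta_k,x(t_k)}$, where
$$F_{\kappa,z}(y_{k+1:i})=E\int\mathcal L[\alpha]\,1_{\{\text{path stays in }D\}}\,g_{k+1}\cdots g_i .$$
The integral is over records on $[t_k,t_i]$ starting from $z$. The expectation is over the parameter chain started at $\theta_k=\kappa$, and $\alpha$ denotes the associated stopped intensities. For $k=i$ we have $F_{\kappa,z}=1$.

Put $\delta=(1+Lt_i)^{-1/s}$, and partition $\Theta$ into at most $C\delta^{-d}$ cells of diameter at most $\delta$. Partition $\{A_k=1\}$ into classes according to the cell of $\theta_k$ and the value $z=x(t_k)$. There are at most $C|D|\delta^{-d}$ classes. A ratio of sums of nonnegative terms is at most the sum of the ratios. It therefore suffices to prove, for $\nu$ concentrated on one class, that
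$$\int\frac{\nu(\beta_k^2)}{\nu(\beta_k)}\,dy_{k:i}\le e^2\Gamma_D.\tag{A.7}$$
By (2.2), any two paths $x,x'$ in the same class satisfy
$$\int\frac{g_k(x,y_k)^2}{g_k(x',y_k)}\,dy_k\le\Gamma_D.\tag{A.8}$$
For discrete observations this holds because the two paths have the same endpoint.

*Case $s=2$.* For $\kappa,\kappa'$ in the cell, couple the parameter chains by Lemma A.2(ii), and let $\alpha,\alpha'$ be the associated intensities. The Cauchy–Schwarz inequality and (A.5) give
$$\int\frac{F_{\kappa,z}^2}{F_{\kappa',z}}\,dy_{k+1:i}\le E\int\frac{\mathcal L[\alpha]^2}{\mathcal L[\alpha']}\le e^{L\delta^2t_i}\le e.$$
Together with (A.6) and (A.8), this proves (A.7).

*Case $s=1$.* Fix $\kappa'$ in the cell, with intensities $\alpha'$, and put $\alpha_j^+=\alpha'_j+L\delta/r$. For any $\kappa$ in the cell, the same coupling gives $0\le\alpha_j^+-\alpha_j\le2L\delta/r$. Thus $\mathcal L[\alpha]\le e^2\mathcal L[\alpha^+]$, and
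$$F_{\kappa,z}\le F^+:=e^2E\int\mathcal L[\alpha^+]\,g_{k+1}\cdots g_i,\qquad\int F^+\,dy_{k+1:i}=e^2.$$
The envelope $F^+$ does not depend on $\kappa$. Writing $F=F_{\theta_k,z}$, we obtain
$$\frac{\nu(\beta_k^2)}{\nu(\beta_k)}\le F^+\,\frac{\nu(Fg_k^2)}{\nu(Fg_k)}.$$
For fixed $y_{k+1:i}$, apply (A.6) to the normalization of $F\nu$. By (A.8), the last ratio has $y_k$-integral at most $\Gamma_D$. This proves (A.7). ∎

We now compare $P$ with $Q$. For finite $D$, set
$$B_D=E\sum_{k=1}^i\Delta t_k\max_{z\in D}\sum_j\Big(\sqrt{a_j(\theta_k,z)}-\sqrt{a_j(\theta_1,z)}\Big)^2,\qquad \varepsilon'=\varepsilon_D+B_D+\bar a_D^2t_i|\tau|.$$

**Lemma A.4.** *For exact simulation and tau-leaping, $Q(A_i=0)\le2\varepsilon'$ and $\mathcal H(P,Q)\le14\varepsilon'$.*

*Proof.* Let $Q^\circ$ be the law $Q$ for exact simulation. Let $P_D$ and $Q^\circ_D$ be the versions of $P$ and $Q^\circ$ with stopped intensities. Condition on $(\theta_{1:i},x(0))$, which has the same law under both. By (A.4) and $2(1-e^{-u/2})\le u$, we get $\mathcal H(P_D,Q^\circ_D)\le B_D$.

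The stopped and unstopped laws agree on $\{A_i=1\}$. Hence (A.1) gives $Q^\circ(A_i=0)\le2\varepsilon_D+2B_D$, and
$$\mathcal H(P,Q^\circ)\le B_D+P(A_i=0)+Q^\circ(A_i=0)\le3\varepsilon_D+3B_D.$$

Next, couple $Q^\circ$ with tau-leaping, using the same parameters and initial state. If the paths agree at the start of a leap, let them share the first firing in that leap. Unless they leave $D$, they can then separate during the leap only if one of them fires a second time. For a leap of length $u$, this has probability at most $\int_0^u\bar a_D\cdot2\bar a_D(u-v)\,dv=\bar a_D^2u^2$.

Summing over the leaps, the paths coincide and stay in $D$ outside an event of probability at most $Q^\circ(A_i=0)+\bar a_D^2t_i|\tau|\le2\varepsilon'$. Thus $Q(A_i=0)\le2\varepsilon'$ and $\mathcal H(Q^\circ,Q)\le4\varepsilon'$. Finally, $\mathcal H(P,Q)\le2\mathcal H(P,Q^\circ)+2\mathcal H(Q^\circ,Q)\le14\varepsilon'$. ∎

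### A.4. Proving the main results

Let $w(y)=\int G(\omega,y)\,|P-Q|(d\omega)$. The identity
$$p\,\big(\pi^P(f)-\pi^Q(f)\big)=\int\big(f-\pi^Q(f)\big)G\,d(P-Q)$$
and its counterpart with $P$ and $Q$ exchanged give
$$\max\{p,q\}\,|\pi^P(f)-\pi^Q(f)|\le w.\tag{A.9}$$
By Cauchy–Schwarz, $w^2\le2(p+q)\int G\,(\sqrt{dP}-\sqrt{dQ})^2$. Dividing by $\max\{p,q\}$ and integrating over $y$ yields
$$E_P|\pi^P(f)-\pi^Q(f)|^2\le4\mathcal H(P,Q).$$

Now apply (A.1) to $F=|\pi^M(f)-\pi^Q(f)|^2$, and use Proposition A.1 and Lemma A.4. For exact simulation and tau-leaping, every $f(\omega,y)\in[0,1]$ satisfies
$$E_P|\pi^M(f)-\pi^P(f)|^2\le4E_Q|\pi^M(f)-\pi^Q(f)|^2+12\mathcal H(P,Q)\le C\Big(\frac{S_D}M+\varepsilon'\Big).\tag{A.10}$$
The parameter displacement is bounded by Jensen's inequality. Thus, with an absolute constant $C$,
$$e_i(\phi)\le C\Big(\frac{S_D}M+\varepsilon'+J\Big),\qquad J=E_P\big|\phi(\theta_i,x(t_i))-\phi(\theta_1,x(t_i))\big|^2.\tag{A.11}$$

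**Proof of Theorem 3.4.** We have $(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/v\}$. So Assumption 3.3 and Lemma A.2(i) give
$$B_D\le Lt_i(2di\sigma^2)^{s/2},\qquad J\le\varepsilon_D+2dL_\phi^2\,i\sigma^2.$$
Insert these bounds and Lemma A.3(ii) into (A.11). ∎

**Proof of Corollary 3.5.** Let $D$ be the set of lattice points of norm at most $R$. An exit requires $\|X(0)\|>R$, or a firing from a state of norm greater than $R-\max_j\|\zeta_j\|$. By polynomial growth and the moment bounds, the expected number of such firings by time $t_i$ is at most $C_pt_iR^{-p}$, for every $p$. With $R=M^{1/p}$, we get $\varepsilon_D\le C_pi/M$.

The factor $\Gamma_D$ is bounded. The factors $|D|$, $L$, $L_\phi$ and $\bar a_D$ are bounded by powers of $R$ whose exponents do not depend on $p$. Take $p$ large in (3.1). ∎

**Proof of Theorem 3.1.**

*Parts (a) and (b).* Fix a finite set $D$. By Lemma A.3(i), $S_D$ is bounded uniformly in $\sigma$ and $\tau$. By Lemma A.2(i) and uniform continuity on $\Theta$, we have $B_D\to0$ and $\limsup J\le\varepsilon_D$ as $\sigma\to0$. So (A.11) gives $\limsup e_i(\phi)\le C\varepsilon_D$. By non-explosion, $\varepsilon_D\to0$ as $D$ increases to the whole lattice.

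*Part (c).* We first show that the simulated path $\tilde X$ under $Q$ converges to $X^\infty$. Construct both with $\theta_1=\mathcal K$, and generate their slow reactions by thinning the same Poisson random measures. Let $\varrho$ be the first time at which either path has norm greater than $R$. Put
$$\delta_R=\max_{j,\,k\le i}\ \sup_{\|z\|\le R}|\lambda'_j(\theta_k,z)-\lambda'_j(\mathcal K,z)|,$$
which tends to zero in probability by Lemma A.2(i).

Before $\varrho$, corresponding propensities differ by at most $\delta_R+L_{\mathcal K,R}\|\tilde X-X^\infty\|$, where $L_{\mathcal K,R}$ is a local Lipschitz constant. This bounds both the difference of the drifts and the rate of unmatched jumps. Conditionally on $\theta_{1:i}$ and the initial states, Gronwall's inequality gives
$$E\sup_{t\le t_i\wedge\varrho}\|\tilde X(t)-X^\infty(t)\|\le\big(\|\tilde X(0)-X^\infty(0)\|+Ct_i\delta_R\big)e^{CL_{\mathcal K,R}t_i}.$$
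The right side tends to zero in probability. If the supremum on the left is below $1$ and $\sup_{t\le t_i}\|X^\infty(t)\|<R-1$, then $\varrho>t_i$. Letting $R\to\infty$, we conclude that $\tilde X\to X^\infty$ uniformly on $[0,t_i]$ in probability.

In particular, $\limsup Q(A_i=0)$ is arbitrarily small when $D$ is a large ball. Take $f=\phi(\theta_i,x(t_i))$. Proposition A.1 and Lemma A.3(i) then give $E_Q|\pi^M(f)-\pi^Q(f)|\to0$.

Let $H(x)=(h_1(x),\dots,h_i(x))$. Almost surely, $X^\infty$ does not jump at any $t_k$. By the continuous mapping theorem, the pairs
$$\big(\phi(\mathcal K,X^N(t_i)),H(X^N)\big)\quad\text{and}\quad\big(\phi(\theta_i,\tilde X(t_i)),H(\tilde X)\big)$$
have the same weak limit in a separable Hilbert space. They can therefore be coupled so that their distance tends to zero in probability. Two Gaussian shifts by $H$ and $H'$ have $L^1$ distance at most $\min\{2,\|H-H'\|\}$. Hence
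$$\Delta:=\int|p\,\pi_i(\phi)-q\,\pi^Q(f)|\,dy+\int|p-q|\,dy\longrightarrow0.$$
Since $E_P|\pi_i(\phi)-\pi^Q(f)|\le\Delta$ and all errors are at most $1$,
$$e_i(\phi)\le E_Q|\pi^M(f)-\pi^Q(f)|+2\Delta\longrightarrow0.$$

*Part (d).* Let $D$ be the whole lattice, and put $\Gamma'=\exp(\varpi_D^2\max\{i,t_i\})<\infty$. Couple $P$ and $Q$ by thinning. The compensator of the first unmatched firing gives
$$\|P-Q\|_1\le2\sum_kE_P\int_{t_{k-1}}^{t_k}\Psi(x(u))\|\theta_k-\theta_1\|\,du\le C\sigma .$$
Here we used Lemma A.2(i) and the fact that, under $P$, the path and the parameter chain are independent given $\theta_1$. For the same reason, $J\le C\sigma^2$.

Jensen's inequality and (2.2) give $\int G(\omega,y)^2/p(y)\,dy\le\Gamma'$ for every $\omega$. By Cauchy–Schwarz,
$$\int w^2/p\,dy\le\Gamma'\|P-Q\|_1^2\le C\sigma^2.$$
By (A.9), this integral bounds $E_P|\pi^P(f)-\pi^Q(f)|^2$. Since $|p-q|\le w$, it also bounds $\int(\sqrt p-\sqrt q)^2dy$. Apply (A.1) to the two observation laws, and use Proposition A.1 with Lemma A.3(i). This gives $E_P|\pi^M(f)-\pi^Q(f)|^2\le28i\Gamma'/M+C\sigma^2$. The three error terms are thus bounded as claimed. ∎

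## Appendix B. The proof of Theorem 3.6

The upper bound follows from (3.1). For the lower bound, write
$$\mathsf a(i)=i^{1+d/2}/M,\qquad \mathsf u(i)=\mathsf a(i)+\sigma^2i^2,\qquad\mathcal E(i)=\mathcal E(i,M,\sigma).$$
We construct one network for each term of $\mathsf u(i)$ and then combine the two estimates. All constants depend only on $d$.

In both networks, the coordinates of $\mathcal K$ are independent with law $\frac12\delta_0+\frac12\mathrm{Unif}[0,1]$. Each network also has an unobserved species whose count $b\in\{0,1\}$ never changes. This *label* is a fair coin, independent of the other initial data, and we take $\phi=b$.

### B.1. The error caused by finite sampling

Let $i$ be even, and put $\bar k=i/2$. The network has a gene that starts inactive and is activated irreversibly at rate $1/\bar k$. It also has $d$ switches $z_l\in\{\pm1\}$, which start at $1$. Switch $l$ flips at rate $1+\kappa_l$ while the gene is active, and is frozen before. These flips are reversible mass-action conversions catalysed by the active gene. The label takes part in no reaction. We observe
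$$h=(10\cdot1_{\{\text{active}\}},z_1,\dots,z_d),$$
with channels numbered $0,\dots,d$. This problem belongs to $\mathcal C_d$.

The exact filter of $b$ is $1/2$. Let $w_l$ be the total weight at step $i$ of the descendants of initial particle $l$. The initial labels are independent of these weights, so
$$e_i(\phi)=\frac14\,E\sum_{l=1}^Mw_l^2\ge\frac1{4M}.\tag{B.1}$$

**Lemma B.1.** *If $i$ is even and $\mathsf u(i)$ is below a sufficiently small constant, then $\mathcal E(i)\ge c\,\mathsf a(i)$.*

*Proof.* We show that a fixed share of the weight descends from a small set of particles. Work under $P$, and let $T$ be the step during which the gene is activated. It is independent of $\mathcal K$. The event
$$\Omega_0=\{T\le\bar k,\ \mathcal K_l>0\text{ for all }l\}$$
has probability $2p_0$, where $p_0=2^{-d-1}(1-e^{-1})$.

*Step 1: the data locate $T$ and $\mathcal K$.* Condition on $(\mathcal K,T)$ with $T\le\bar k$. Let $\hat T$ maximize $\sum_{k'=k}^{\bar k}(Y_{k',0}-5)$ over $1\le k\le\bar k$. By the Gaussian tail bound, an index $k\ne T$ does at least as well as $T$ with probability at most $e^{-25|k-T|/2}$. Thus $\hat T=T$ with probability at least $3/4$.

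For $l\ge1$, the products $Y_{k-1,l}Y_{k,l}$ with $\bar k<k\le i$ are $1$-dependent. They have mean $e^{-2(1+\mathcal K_l)}$ and second moment $4$, so their average has variance at most $12/\bar k$. Project this average onto $[e^{-4},e^{-2}]$ and invert the exponential. This gives an estimator $\hat\kappa$ of $\mathcal K$ with mean square error at most $C/i$. Lemma A.2(i) and $\sigma i\le1$ also give $E\|\theta_T-\mathcal K\|^2\le2d/i$.

By Chebyshev's inequality, there is $\rho=C/\sqrt i$ such that
$$\Omega_1=\Omega_0\cap\{\hat T=T,\ \|\hat\kappa-\mathcal K\|\le\rho/2,\ \|\theta_T-\mathcal K\|\le\rho/2\}$$
has probability at least $p_0$.

*Step 2: the particle filter locates them too.* Let $f(\omega,y)$ be the indicator that the history $\omega$ is activated during step $\hat T(y)$ and satisfies $\|\theta_{\hat T(y)}-\hat\kappa(y)\|\le\rho$. Then $f\ge1_{\Omega_1}$, so
$$E[1_{\Omega_1}\pi^P(f)]\ge E\big[P(\Omega_1\mid Y_{1:i})^2\big]\ge p_0^2 .$$
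By (A.10) and the bounds in the proof of Theorem 3.4, $E|\pi^M(f)-\pi^P(f)|\le C\sqrt{\mathsf u(i)}$. For small $\mathsf u(i)$, we obtain $E[1_{\Omega_1}\pi^M(f)]\ge p_0^2/2$.

*Step 3: few ancestors qualify.* On $\Omega_0$, let $\mathcal G$ be the set of particles of sampling step $T$ that are activated during that step and have a parameter within $2\rho$ of $\mathcal K$. Off $\Omega_0$, let $\mathcal G$ be empty. Let $W_{\mathcal G}$ be the total weight of its descendants at step $i$. On $\Omega_1$ we have $\pi^M(f)\le W_{\mathcal G}$, so $EW_{\mathcal G}\ge p_0^2/2$.

Given $T=k$, the observations $Y_{1:k-1}$ are constants plus noise. The particles of sampling step $k$ are therefore independent of $\mathcal K$. Each is activated during that step with probability at most $1/\bar k$. The prior has density at most $1$ on $(0,1]^d$, and hence
$$E|\mathcal G|\le M(4\rho)^d/\bar k\le C/\mathsf a(i).$$

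The members of $\mathcal G$ descend from at most $|\mathcal G|$ initial particles, so $W_{\mathcal G}\le(|\mathcal G|\sum_lw_l^2)^{1/2}$. By Cauchy–Schwarz,
$$p_0^4/4\le E|\mathcal G|\cdot E\sum_lw_l^2.$$
The claim follows from (B.1). ∎

### B.2. The error caused by artificial evolution

Let $i\ge2$, $\delta=i^{-1/2}$ and $\vartheta\in(0,1]$. The second network has a gene that starts off, turns on at rate $1+\xi$, and turns off at rate $3-\xi$, where
$$\xi=\vartheta\kappa_1+\delta b\in[0,2].$$
A further inert species, the *flag*, has count $1_{\{\mathcal K_1=0\}}$. We observe the gene and the flag, both multiplied by an amplitude $A$.

There are eight states, and Assumption 3.3 holds with $s=2$ and $L=\vartheta^2$. So the problem lies in $\mathcal C_d$ for every $A$. By Lemmas A.2(i) and A.4 and the boundedness of $\Theta$,
$$\mathcal H(P,Q)\le C\vartheta^2\min\{\sigma^2i^2,i\}.\tag{B.2}$$

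On the cube, $\eta_\sigma$ is a product kernel. Given that the flag is $1$, the first coordinates $v_k$ of $\theta_k$ therefore form the one-dimensional $\eta_\sigma$-chain on $[0,1]$ with $v_1=0$. For this chain, put $\Xi=\vartheta\delta\sum_{k\le i}v_k$. Cauchy–Schwarz and Lemma A.2(i) give
$$E\Xi^2\le\vartheta^2\min\{\sigma^2i^2,i\}.\tag{B.3}$$

**Lemma B.2.** *For all $i\ge2$ and $\vartheta\in(0,1]$,*
$$\sqrt{\mathcal E(i)}\ge c\,E\Xi-C\vartheta^2\min\{\sigma^2i^2,i\}-C\sqrt{\mathsf a(i)}.$$

*Proof.* Proposition A.1, Lemma A.3(ii), and (A.1) applied to $|\pi^M(b)-\pi^P(b)|$ give, uniformly in $A$,
$$E_Q|\pi^P(b)-\pi^Q(b)|\le C\sqrt{\mathsf a(i)}+2\sqrt{\mathcal E(i)}+2\mathcal H(P,Q).\tag{B.4}$$

Let $o$ consist of the flag and the gene states at times $1,\dots,i$. It takes finitely many values, each with positive probability under $P$ and $Q$. As $A\to\infty$, its posterior concentrates on the true value under both laws. Therefore (B.4) also holds when $o$ is observed without noise. We bound the left side from below in that case.

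Put $c_1=(1-e^{-4})/4$. Each unit-time transition probability of the gene has the form $\chi(\xi)=\chi(0)\pm c_1\xi$ and lies in $[c_1,1]$. Thus $(\log\chi)''\le-c_1^2$, and
$$\frac{\chi(\xi+\delta)}{\chi(\xi)}\le\frac{\chi(\delta)}{\chi(0)}\,e^{-c_1^2\delta\xi}\qquad(0\le\xi\le1).$$

Consider a value $o$ with flag $1$. Let $\ell_b(o;v)$ be the probability of its gene sequence given $b$ and $v=v_{1:i}$, and let $R(o)=\ell_1(o;0)/\ell_0(o;0)$. Multiplying the last inequality over the $i$ steps gives
$$R\ell_0-\ell_1\ge(e^{c_1^2\Xi}-1)\ell_1\ge c_1^2\,\Xi\,\ell_1.$$
Write $E_v$ for the expectation over $v$. Then $\pi^P(b)=R/(1+R)$, $Q(o)=\frac14E_v[\ell_0+\ell_1]$, and $Q(o)\pi^Q(b)=\frac14E_v\ell_1$. Hence
$$Q(o)\big(\pi^P(b)-\pi^Q(b)\big)=\frac{E_v[R\ell_0-\ell_1]}{4(1+R)}\ge\frac{c_1^2}4E_v\Big[\frac{\Xi\,\ell_1}{1+R}\Big].\tag{B.5}$$

From either gene state, summing over the two possible next states gives
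$$\sum\frac{\chi(\xi+\delta)\chi(\delta)}{\chi(0)}=1+c_1^2\delta(\xi+\delta)\sum\frac1{\chi(0)}\le1+\delta(\xi+\delta).$$
Taking $\xi=\vartheta v_k$ at step $k$, we get $\sum_o\ell_1R\le e^{1+\Xi}$, where the sum is over values with flag $1$. By Jensen's inequality,
$$\sum_o\frac{\ell_1}{1+R}\ge\frac1{1+e^{1+\Xi}}\ge\frac{1-\Xi}{1+e}.$$
Summing (B.5) over $o$ shows that the left side of (B.4) is at least $c(E\Xi-E\Xi^2)$. Now use (B.2) and (B.3). ∎

**Lemma B.3.** *If $i\ge2$, $\vartheta=1$, and $\sigma i$ is below a sufficiently small constant, then $E\Xi\ge c\sigma i$.*

*Proof.* Assume $\sigma>0$. The increment $v_{k+1}-v_k$ has the law $\mathcal N(0,\sigma^2)$ conditioned on $[-v_k,1-v_k]$. Such a law is stochastically increasing in both endpoints. As long as $v_k\le1/2$, quantile coupling therefore gives $v_{k+1}-v_k\ge\sigma Z'_k$, where the $Z'_k$ are independent standard normal variables conditioned on $|Z'_k|\le1/(2\sigma)$.

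These variables are symmetric, have variance bounded below, and have fourth moment at most $3$. By the Paley–Zygmund inequality, $Z'_1+\dots+Z'_{k-1}\ge c\sqrt{k-1}$ with probability at least $c$. On the other hand, Lemma A.2(i) shows that $\max_{k\le i}v_k>1/2$ has probability at most $4\sum_{k\le i}Ev_k^2\le4\sigma^2i^2$.

For small $\sigma i$, it follows that $Ev_k\ge c\sigma\sqrt{k-1}$. Summing over $k$ proves the claim. ∎

### B.3. Combining the two networks

Choose $c_0\in(0,1]$ so that Lemmas B.1 and B.3 apply whenever $i'$ is even and $\mathsf u(i')\le c_0$. For such $i'$, the three lemmas give
$$\mathsf a(i')\le C\mathcal E(i'),\qquad c\sigma i'-C\sigma^2i'^2\le\sqrt{\mathcal E(i')}+C\sqrt{\mathsf a(i')}.$$
After decreasing $c_0$, we obtain $\mathcal E(i')\ge c\,\mathsf u(i')$. Note also that $\mathcal E(i)$ is nondecreasing in $i$.

Suppose first that $\mathsf u(2)\le c_0$. Let $i'\le i$ be the largest even number with $\mathsf u(i')\le c_0$. Either $i'\ge i-1$ or $\mathsf u(i'+2)>c_0$. Since $\mathsf u(i'+2)\le C\mathsf u(i')$, both cases give $\mathsf u(i')\ge c\min\{1,\mathsf u(i)\}$, and the lower bound follows.

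Suppose now that $\mathsf u(2)>c_0$. It suffices to show that $\mathcal E(2)\ge c$. If $\mathsf a(2)>c_0/2$, then $M$ is bounded and (B.1) applies. Otherwise, $\sigma\ge\sigma_0:=\sqrt{c_0/8}$. The density of $v_2$ is then at least $e^{-1/(2\sigma_0^2)}$ on $[0,1]$, so $E\Xi\ge c\vartheta$ for $i=2$. Lemma B.2 with a small constant $\vartheta$ gives $\sqrt{\mathcal E(2)}\ge c-C/\sqrt M$. This settles large $M$, and (B.1) settles the remaining values. ∎

## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, *Importance sampling: intrinsic dimension and computational cost*, Statist. Sci. 32 (2017).

[2] Y. Chen, M. Gerber, C. Andrieu and R. Douc, *Self-organizing state-space models with artificial dynamics*, arXiv:2409.08928.

[3] N. Chopin, *Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference*, Ann. Statist. 32 (2004), 2385–2411.

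[4] D. Crisan and J. Míguez, *Uniform convergence over time of a nested particle filtering scheme for recursive parameter estimation in state-space Markov models*, arXiv:1603.09005.

[5] D. Crisan and J. Míguez, *Nested particle filters for online parameter estimation in discrete-time state-space Markov models*, Bernoulli 24 (2018), 3039–3086.

[6] P. Del Moral, *Feynman–Kac Formulae*, Springer, 2004.

[7] P. Del Moral and M. Gerber, *A perturbation theory for Feynman–Kac models and their particle interpretations*, arXiv:2610.21587.

[8] Z. Fang, A. Gupta and M. Khammash, *Convergence of regularized particle filters for stochastic reaction networks*, arXiv:2110.07746.

[9] Z. Fang, A. Gupta and M. Khammash, *Stochastic filtering for multiscale stochastic reaction networks based on hybrid approximations*, arXiv:2106.03276.

[10] F. González, V. Elvira and J. Míguez, *Importance sampling for Bayesian inference: polynomial dimension-dependent error bounds*, arXiv:2604.02094.

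[11] H.-W. Kang and T. G. Kurtz, *Separation of time-scales and model reduction for stochastic reaction networks*, Ann. Appl. Probab. 23 (2013).

[12] N. Kantas, A. Doucet, S. S. Singh, J. Maciejowski and N. Chopin, *On particle methods for parameter estimation in state-space models*, Statist. Sci. 30 (2015), 328–351.

[13] K. A. Khudiakova, J. Maas and F. Pedrotti, *$L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model*, preprint, 2024.

[14] F. Le Gland and N. Oudjane, *Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters*, Ann. Appl. Probab. 14 (2004).

[15] J. Liu and M. West, *Combined parameter and state estimation in simulation-based filtering*, in Sequential Monte Carlo Methods in Practice, Springer, 2001.

[16] N. Schweizer, *Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators*, arXiv:1204.2382.

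[17] Yu. M. Shtarkov, *Universal sequential coding of single messages*, Probl. Inf. Transm. 23 (1987).

[18] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
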